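\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newcommand{\KK}{\mathbf{K}}
\newcommand{\Kb}{\overline{\mathbf{K}}{}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\p}{\bm{p}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\softO}{\tilde{O}}
\newcommand{\lmax}{\ell_{\max}}
\DeclareMathOperator{\jac}{Jac}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lim}{Lim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Computing critical points for symmetric algebraic systems\\ in time quadratic in an orbit bound}
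\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\phi$ and $\f=(f_1,\dots,f_s)$ be symmetric polynomials of degree at most $d$ in $n$ variables over a field of characteristic zero, with $1\le s<\min(n,d)$. Let $W$ be the set of zeros of $\f$ where the Jacobian matrix of $\f,\phi$ drops rank. For finite $W$, Faug\`ere, Labahn, Safey El Din, Schost and Vu compute the orbits of $W$ at a cost involving the sixth power of $d^s\binom{n+d}{d}$.

We give a randomized algorithm whose cost is at most quadratic in a smaller bound on the number of orbits, up to a polynomial in $d$ and the cost of evaluating the input. This bound is attained when $1,\dots,n$ all divide $d$. For fixed $d$ and dense input, the algorithm uses $O(n^{d-2})$ operations, which we prove to be the order of the largest output. For $n>d$ we show that $W$ is infinite for generic input, and we describe it completely in that generic case too. The same method decides whether symmetric equations have a real solution in randomized time polynomial in $s$ and $\binom{n+d}{d}$, with no smoothness assumption.
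\end{abstract}

\section{Introduction}

Let $\KK$ be a field of characteristic zero and $\Kb$ an algebraic closure. Given $\f=(f_1,\dots,f_s)$ and $\phi$ in $\KK[x_1,\dots,x_n]$, we want to describe
\[
W=\{x\in\Kb^n \mid \f(x)=0,\ \rank\jac(\f,\phi)(x)\le s\}.
\]
When $\jac(\f)$ has rank $s$ on the zero set $V(\f)$, these are the critical points of $\phi$ on $V(\f)$, on which many exact methods of optimization and real geometry rely. In this paper $\f$ and $\phi$ are symmetric, of degree at most $d$. The set $W$ is then a union of orbits of the symmetric group $\Sc_n$, and the aim is to handle each orbit as a single point.

Symmetry was used in polynomial system solving by Colin~\cite{Colin} and by Faug\`ere and Svartz~\cite{FS}, among others. The result we improve is due to Faug\`ere, Labahn, Safey El Din, Schost and Vu~\cite{FLSSV}. Assuming $W$ finite, they sort its orbits by the pattern of equal coordinates, and solve one determinantal system per pattern with the sparse homotopy of~\cite{LSSV}. Their output, called a \emph{symmetric representation}, has at most $d^s\binom{n+d-1}{n}$ points. It is computed in
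\begin{equation}\label{eq:old}
\softO\left(n^{11}d^{6s+2}\binom{n+d}{d}^6\left(\binom{n+d}{d}+\binom{n}{s+1}\right)\right)
\end{equation}
operations, where $\softO$ hides logarithmic factors. This algorithm was carried over to signed permutations in~\cite{Vu22}. It was also used, at the cost~\eqref{eq:old}, to decide whether a smooth symmetric system has a real solution~\cite{LRSSV}; see the survey~\cite{RV}. The recent algorithm of~\cite{Vu26} applies to invariant systems as well, but concerns regular solutions of square systems. To our knowledge, \eqref{eq:old} has not been improved.

Two issues remain. First, \eqref{eq:old} is much larger than the output. Second, the finiteness assumption is restrictive when $n>d$. For instance, write $p_k=x_1^k+\dots+x_n^k$ and take $f=p_2-1$ and $\phi=p_1^2$, with $n\ge3$. Then $W$ consists of two points with equal coordinates and of the infinite set $\{p_1=0,\ p_2=1\}$. We will see that generic inputs with $n>d$ behave in the same way.

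To state our results, assume $1\le s<\min(n,d)$. (If $d\le s<n$, then $W$ has no isolated point, by Lemma~\ref{lem:Y}.) Set $\lmax=n$ if $n\le d$, and $\lmax=d-1$ otherwise. We write $\lambda=(n_1^{\ell_1}\dots n_r^{\ell_r})$ for the partition having $\ell_i$ parts equal to $n_i$, with $n_1<\dots<n_r$; its length is $\ell=\ell_1+\dots+\ell_r$. Let $\Lambda$ be the set of partitions of $n$ with $s\le\ell\le\lmax$. With $\eta_k$ the $k$th elementary symmetric function, put
\[
\fc_\lambda=\frac{d^s\,\eta_{\ell-s}(d-1,\dots,d-\ell)}{\ell_1!\cdots\ell_r!},\qquad
\fn=\sum_{\lambda\in\Lambda}\fc_\lambda,\qquad
\fq=\sum_{\lambda\in\Lambda}\fc_\lambda^2\ \le\ \fn^2 .
\]
The numbers $\fc_\lambda$ come from~\cite{FLSSV}, where the cost bound for the partition $\lambda$ is at least $\fc_\lambda^6\binom{n+d}{d}$.

\begin{theorem}\label{thm:main}
Let $\f=(f_1,\dots,f_s)$ and $\phi$ be symmetric, of degree at most $d$, with $1\le s<\min(n,d)$, and given by a straight-line program of length $L\ge1$. A randomized algorithm computes a symmetric representation of a finite invariant set $Z\subset W$ that contains all isolated points of $W$. In particular, $Z=W$ if $W$ is finite. The set $Z$ has at most $\fn$ orbits, and the algorithm uses
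\[
d^{O(1)}\,L\,\fq
\]
operations in $\KK$. A variant uses $2^{O(\sqrt d)}(L+\fq)$ operations.

If $n>d$, the algorithm also computes a finite set $Y_0\subset\Kb^d$. For generic $\f$ and $\phi$, the set $W$ is then infinite and equal to $Z\cup\{x \mid (p_1(x),\dots,p_d(x))\in Y_0\}$.
\end{theorem}

The next result compares $\fn$ with the true size of the output. Let $\fm$ be the largest number of orbits of $W$, over all inputs with parameters $n,d,s$ for which $W$ is finite.

\begin{theorem}\label{thm:size}
For $1\le s<\min(n,d)$,
\[
\binom ds\binom{n+d-s-2}{n-s}\ \le\ \fm\ \le\ \fn\ \le\ \min\left\{\binom ds\binom{n+d+s-2}{n},\ \binom{n+2d-2}{n}\right\}.
\]
If $n\le d$, then
\begin{equation}\label{eq:closed}
\fn=\frac{d^s}{n!}\,\eta_{n-s}(d-1,d,\dots,d+n-2).
\end{equation}
If $1,\dots,n$ all divide $d$, then $\fm=\fn$.
\end{theorem}

For $n\le d$, formula~\eqref{eq:closed} evaluates a sum for which no closed form was found in~\cite{FLSSV}. The two theorems give the following estimates, which cover both regimes highlighted in that paper.

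\begin{corollary}\label{cor:dense}
Suppose that the input of Theorem~\ref{thm:main} is given by arrays of coefficients. Then the cost is polynomial in $\binom{n+d}{d}$. Moreover:
\begin{itemize}
\item[(i)] If $n\ge2d$, the cost is at most $d^{O(d)}n^{d-2}$, while $\fm\ge d^{-O(d)}n^{d-2}$. For fixed $d$, the cost is thus linear in the worst-case output size.
\item[(ii)] If $d=n$, the cost is $O(46^n)$ for every $s$. If in addition $s=o(n)$, then $\fm=4^{n+o(n)}$ and the cost is at most $\fm^{2+o(1)}=16^{n+o(n)}$.
\end{itemize}
\end{corollary}

For comparison, \eqref{eq:old} is $\softO(n^{7d+11})$ for fixed $d$, and $n^{6s+O(1)}4^{7n}$ for $d=n$. Our last result concerns the open problem at the end of~\cite{FLSSV}. It was solved in~\cite{LRSSV} when $\jac(\f)$ has rank $s$ on $V(\f)$; we remove this assumption.

\begin{theorem}\label{thm:real}
Let $\KK\subset\mathbb R$, and let $f_1,\dots,f_s$ be any symmetric polynomials of degree at most $d$, given by their coefficients, with $d\ge2$ and $s\ge1$ arbitrary. A randomized algorithm decides whether they have a common real zero using $s\binom{n+d}{d}^{O(1)}$ operations and comparisons in $\KK$.
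\end{theorem}

We keep from~\cite{FLSSV} the decomposition by partitions and the output format, but replace the equations and the solver. The equations come from one Euclidean division. It exploits the known fact that the partial derivatives of a symmetric polynomial are values of a single univariate polynomial~\cite{PS}. The solver uses Lagrange multipliers. As pointed out in~\cite{LSSV}, they fail at points where the rank drops by more than one. We therefore perturb the system, solve it with the Kronecker algorithm~\cite{GLS}, and discard the multipliers before passing to the limit. These tools are standard (see~\cite{BGHLMS,HSSV,RRS,SaSc}). What makes the cost quadratic is that all varieties met along the way have degree at most $d^{O(1)}\fc_\lambda$, so that the gain $\ell_1!\cdots\ell_r!$ is never lost.

Costs are counted on a RAM over $\KK$, where integers up to $n$ are also handled at unit cost. As in~\cite{FLSSV,GLS}, a randomized algorithm picks elements of $\KK$, and succeeds whenever they avoid a proper Zariski closed set.

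Section~\ref{sec:prelim} sets up the data structures. Section~\ref{sec:algo} gives the algorithm and Section~\ref{sec:cost} its cost. Theorem~\ref{thm:size} and Corollary~\ref{cor:dense} are proved in Section~\ref{sec:size}, and Theorem~\ref{thm:real} in Section~\ref{sec:real}. Two technical proofs are left to the appendices.

\section{Partitions and power sums}\label{sec:prelim}

We use two coordinate systems: elementary symmetric functions for the orbits, and power sums for the input. This section gives one subroutine for each.

\subsection{Symmetric representations: the {\sf Decompose} algorithm}

A \emph{zero-dimensional parametrization} of a finite set $S\subset\Kb^\ell$ consists of a squarefree $q\in\KK[U]$, polynomials $v_1,\dots,v_\ell\in\KK[U]$ of smaller degree, and $\theta\in\KK^\ell$. We require that $S=\{(v_1(u),\dots,v_\ell(u))\mid q(u)=0\}$ and $\sum_j\theta_jv_j\equiv U \bmod q$.

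The \emph{type} of a point of $\Kb^n$, or of its orbit, is the partition of $n$ formed by the multiplicities of its distinct coordinates. To a partition $\lambda=(n_1^{\ell_1}\dots n_r^{\ell_r})$ of length $\ell$ we attach $\ell$ variables $\bm e=(e_{i,k})$, for $1\le i\le r$ and $1\le k\le\ell_i$. We give $e_{i,k}$ the weight $k$, and set
\[
P_i=T^{\ell_i}-e_{i,1}T^{\ell_i-1}+\dots+(-1)^{\ell_i}e_{i,\ell_i},\qquad P=P_1\cdots P_r.
\]
Once sorted, the weights $w_1\le\dots\le w_\ell$ satisfy
\begin{equation}\label{eq:weights}
w_j\le j,\qquad w_1\cdots w_\ell=\ell_1!\cdots\ell_r!.
\end{equation}

For $\varepsilon\in\Kb^\ell$, let $\Oc_\lambda(\varepsilon)$ be the orbit whose coordinates are the roots of $P_1^{n_1}\cdots P_r^{n_r}$ at $\bm e=\varepsilon$. This defines a morphism $\Kb^\ell\to\Kb^n/\Sc_n$ with finite fibers. The orbit $\Oc_\lambda(\varepsilon)$ has type $\lambda$ exactly when $P$ is squarefree at $\varepsilon$, and each orbit of type $\lambda$ comes from a unique $\varepsilon$.

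\begin{definition}[\cite{FLSSV}]
A \emph{symmetric representation} of a finite invariant set $Z$ gives, for each type $\lambda$ occurring in $Z$, a zero-dimensional parametrization of the points $\varepsilon$ attached to the orbits of type $\lambda$ in $Z$.
\end{definition}

\begin{lemma}\label{lem:dec}
Given $\lambda$ of length $\ell\le d$ and a parametrization of a set $S\subset\Kb^\ell$ with $D$ points, a randomized algorithm {\sf Decompose} returns a symmetric representation of $\bigcup_{\varepsilon\in S}\Oc_\lambda(\varepsilon)$ in $d^{O(1)}\softO(D^2)$ operations.
\end{lemma}

\begin{proof}
This is done in~\cite[Section~2.4]{FLSSV} at cost $\softO(D^2n)$. There, a routine that finds the type and the new coordinates of one point is run modulo $q$ by dynamic evaluation, which multiplies its cost by $\softO(D^2)$. Changes of coordinates and unions follow, in at most $\ell$ variables; they cost $\ell^{O(1)}\softO(D^2)$~\cite{PoSc}. It is thus enough to give a routine of cost $\ell^{O(1)}$ for one point.

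By squarefree factorization and gcds, write $P_i=\prod_kB_k^{m_{i,k}}$, with the $B_k$ monic, squarefree and pairwise coprime. Each root of $B_k$ occurs $\sum_in_im_{i,k}$ times as a coordinate, which gives the type. Multiplying the $B_k$ that share the same multiplicity gives the polynomials whose coefficients are, up to sign, the new coordinates.
\end{proof}

\subsection{Power sums: the {\sf Power\_Sums} algorithm}

From now on, $m=\min(n,d)$, $\p=(p_1,\dots,p_m)$ and $f_0=\phi$. There are unique $F_0,\dots,F_s$ in $\KK[y_1,\dots,y_m]$ with $f_i=F_i(\p)$. They have weighted degree at most $d$ when $y_k$ has weight $k$.

\begin{lemma}\label{lem:ps}
Given a program of length $L$ for the polynomials $f_i(x_1,\dots,x_m,0,\dots,0)$, an algorithm {\sf Power\_Sums} builds a program for $F_0,\dots,F_s$. Its length and the cost are $d^{O(1)}(L+s)$. For $s<d$, a randomized variant builds a program of length $2^{O(\sqrt d)}$ at cost $2^{O(\sqrt d)}L$.
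\end{lemma}

\begin{proof}
We follow Bl\"aser and Jindal~\cite{BJ}. Setting $x_{m+1},\dots,x_n$ to zero does not change the $F_i$, so we may assume $n=m$. The Jacobian matrix $J$ of $\p$ at $\xi=(1,\dots,m)$ is invertible. Hence there is a unique $x(t)\in\KK[y][[t]]^m$ with
\[
x(0)=\xi,\qquad \p(x(t))=\p(\xi)+t\,(y-\p(\xi)).
\]
Each coefficient of $x(t)$ is obtained from the previous ones by a truncated evaluation of $\p$ and a product by the constant matrix $J^{-1}$. So $x(t)\bmod t^{d+1}$ has a program of length $d^{O(1)}$. Now $f_i(x(t))=F_i(\p(\xi)+t(y-\p(\xi)))$ is a polynomial of degree at most $d$ in $t$. We compute it by running the input program modulo $t^{d+1}$, and then set $t=1$.

The monomials of weighted degree at most $d$ are indexed by partitions of integers up to $d$, so there are $2^{O(\sqrt d)}$ of them. The variant evaluates the $F_i$ at that many random points, finds their coefficients by linear algebra, and returns the program that sums their terms.
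\end{proof}

\section{An algorithm for computing critical points}\label{sec:algo}

We first attach a determinantal system to each partition in $\Lambda$. We then describe the part of $W$ that these systems miss, and assemble the algorithm.

\subsection{Equations for the orbits of a given type}\label{ssec:eqs}

By the chain rule,
\begin{equation}\label{eq:Q}
\frac{\partial f_i}{\partial x_j}=Q_i(\p(x),x_j),\qquad\text{where}\quad Q_i(y,T)=\sum_{k=1}^mk\,\frac{\partial F_i}{\partial y_k}(y)\,T^{k-1}.
\end{equation}
Fix $\lambda\in\Lambda$, of length $\ell$. Let $\p^{[\lambda]}\in\KK[\bm e]^m$ be the first $m$ power sums of the roots of $P_1^{n_1}\cdots P_r^{n_r}$. We define $\g^{[\lambda]}=(g_1,\dots,g_s)$ and the matrix $\HH^{[\lambda]}=(H_{i,j})$, for $0\le i\le s$ and $1\le j\le\ell$, by
\[
g_i=F_i(\p^{[\lambda]}),\qquad Q_i(\p^{[\lambda]},T)\bmod P=\sum_{j=1}^\ell H_{i,j}\,T^{\ell-j}.
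\]
Let $X_\lambda\subset\Kb^\ell$ be the set where $\g^{[\lambda]}$ vanishes and $\HH^{[\lambda]}$ has rank at most $s$.

\begin{example}
Take $n=4$, $f_1=p_2-12$, $\phi=p_3-3p_1$ and $\lambda=(2^2)$. Then $Q_0=3T^2-3$, $Q_1=2T$ and $P=T^2-e_1T+e_2$, so
\[
g_1=2e_1^2-4e_2-12,\qquad \HH^{[\lambda]}=\begin{pmatrix}3e_1&-3e_2-3\\2&0\end{pmatrix}.
\]
Thus $X_\lambda=\{(\pm2,-1)\}$, which encodes the orbits of $\pm(1+\sqrt2,1+\sqrt2,1-\sqrt2,1-\sqrt2)$.
\end{example}

\begin{lemma}\label{lem:X}
Let $\lambda\in\Lambda$ have length $\ell$.
\begin{itemize}
\item[(i)] The $g_i$ have weighted degree at most $d$, and column $j$ of $\HH^{[\lambda]}$ has weighted degree at most $\delta_j=d-\ell+j-1$.
\item[(ii)] A program of length $L_F$ for $F_0,\dots,F_s$ yields one of length $d^{O(1)}L_F$ for $\g^{[\lambda]}$ and $\HH^{[\lambda]}$.
\item[(iii)] If $\varepsilon\in X_\lambda$, then $\Oc_\lambda(\varepsilon)\subset W$. The converse holds if $P$ is squarefree at $\varepsilon$, or if $\ell=s$.
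\end{itemize}
\end{lemma}

\begin{proof}
Give $T$ the weight $1$. Then $p_k^{[\lambda]}$ and $P$ are weighted homogeneous, of degrees $k$ and $\ell$, and $Q_i$ has weighted degree at most $d-1$. Reduction modulo $P$ preserves this bound, which gives (i).

For (ii), $p_k^{[\lambda]}$ is the sum over $i$ of $n_i$ times the $k$th power sum of the roots of $P_i$. Newton's identities compute it in $d^{O(1)}$ steps. Differentiating the program multiplies its length by $O(m)$, and the divisions by the monic polynomial $P$ take $d^{O(1)}$ steps.

For (iii), take $x\in\Oc_\lambda(\varepsilon)$, so that $f_i(x)=g_i(\varepsilon)$. For $\mu=(\mu_0,\dots,\mu_s)$, put $Q_\mu=\sum_i\mu_iQ_i(\p(x),T)$. We have $\mu\,\HH^{[\lambda]}(\varepsilon)=0$ if and only if $P$ divides $Q_\mu$. By~\eqref{eq:Q}, we have $\sum_i\mu_i\nabla f_i(x)=0$ if and only if $Q_\mu$ vanishes at the roots of $P$. The first condition implies the second, and they are equivalent when $P$ is squarefree. When $\ell=s$, the rank condition in $X_\lambda$ always holds.
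\end{proof}

\subsection{The case $n>d$ and generic inputs}

Let $W^\circ$ be the closed subset of $W$ formed by the points with at most $\lmax$ distinct coordinates. For $n\le d$ we have $W^\circ=W$. For $n>d$ we also need
\[
Y=\{y\in\Kb^d\mid F_1(y)=\dots=F_s(y)=0,\ \rank\jac(F_0,\dots,F_s)(y)\le s\}.
\]

\begin{lemma}\label{lem:Y}
Let $n>d$, with $s$ arbitrary. Then $W=W^\circ\cup\p^{-1}(Y)$, and $\p^{-1}(Y)$ contains no isolated point of $W$. If $s\ge d$, then $W=\p^{-1}(Y)$.
\end{lemma}

\begin{proof}
The chain rule gives $\p^{-1}(Y)\subset W$. If $x\in W\setminus W^\circ$, then for some $\mu\ne0$ the polynomial $Q_\mu$ has at least $d$ distinct roots. Its degree is less than $d$, so it is zero, which means that $\p(x)\in Y$. The map $\p:\Kb^n\to\Kb^d$ is onto, and all components of its fibers have dimension at least $n-d>0$. This gives the second claim. If $s\ge d$, the rank condition in $Y$ always holds.
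\end{proof}

\begin{definition}
The input $(\f,\phi)$ is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[{\rm(R1)}] $\jac(\f)$ has rank $s$ on $V(\f)$.
\item[{\rm(R2)}] For each $\lambda\in\Lambda$, all solutions of the square system $\g^{[\lambda]}=0$, $(1,\mu_1,\dots,\mu_s)\HH^{[\lambda]}=0$ are nonsingular, and $P$ is squarefree at each of them.
\item[{\rm(R3)}] If $n>d$, then $Y$ is finite.
\end{itemize}
\end{definition}

We saw above that a left kernel vector of $\HH^{[\lambda]}(\varepsilon)$ gives a relation between the gradients. Under (R1), each $\varepsilon\in X_\lambda$ therefore extends to a unique solution of the system in (R2). So all $X_\lambda$ are finite for a regular input.

\begin{lemma}\label{lem:gen}
\begin{itemize}
\item[(i)] For any $(\f,\phi)$, the input $(\f-c,\ \phi+\sum_{k=1}^da_kp_k)$ is regular for generic $(a,c)\in\Kb^d\times\Kb^s$.
\item[(ii)] A generic input is regular. If $n>d$, it also has $Y\ne\emptyset$, so that $W$ is infinite.
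\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:gen}.

\subsection{The {\sf Critical\_Orbits} algorithm}

The algorithm calls a procedure ${\sf Determinantal\_Points}(\g,\HH)$, built in the next section. Let $X$ be the set where $\g=0$ and $\rank\HH\le s$. The procedure returns a parametrization of a finite subset of $X$ that contains all isolated points of $X$.

As in~\cite{FLSSV}, types of length less than $s$ are reached through partitions of length $s$. To avoid duplicates, we assign a single partition $\rho(\lambda')$ to each type $\lambda'$. If $\lambda'$ has length at least $s$, then $\rho(\lambda')=\lambda'$. Otherwise we replace a largest part $k$ by the two parts $k-1$ and $1$, and repeat until the length is $s$.

\medskip
\noindent\textbf{Algorithm} ${\sf Critical\_Orbits}(\f,\phi)$
\begin{enumerate}
\item Compute a program for $F_0,\dots,F_s$ with {\sf Power\_Sums}.
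\item For each $\lambda\in\Lambda$:
\begin{enumerate}
\item compute $S_\lambda={\sf Determinantal\_Points}(\g^{[\lambda]},\HH^{[\lambda]})$;
\item run ${\sf Decompose}(\lambda,S_\lambda)$ and output the entries whose type $\lambda'$ satisfies $\rho(\lambda')=\lambda$.
\end{enumerate}
\item If $n>d$, also output $Y_0={\sf Determinantal\_Points}\big((F_1,\dots,F_s),(\partial F_i/\partial y_{d+1-j})_{i,j}\big)$.
\end{enumerate}

\begin{proposition}\label{prop:correct}
Step 2 outputs a symmetric representation of a set $Z\subset W^\circ$ that contains all isolated points of $W$. If $n>d$ and the input is regular, then $W=Z\cup\p^{-1}(Y_0)$.
\end{proposition}

\begin{proof}
Each type is output at most once, and $Z\subset W^\circ$ by Lemma~\ref{lem:X}(iii). Consider an orbit of type $\lambda'$ in $W^\circ$, and let $\lambda=\rho(\lambda')$, which belongs to $\Lambda$. Since $\lambda$ is obtained by splitting parts of $\lambda'$, the orbit is $\Oc_\lambda(\varepsilon)$ for some $\varepsilon$. Either $\lambda=\lambda'$ or $\lambda$ has length $s$, so $\varepsilon\in X_\lambda$ by Lemma~\ref{lem:X}(iii).

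The morphism $\Oc_\lambda:X_\lambda\to W^\circ/\Sc_n$ has finite fibers. If the orbit is isolated in $W^\circ$, then $\varepsilon$ is isolated in $X_\lambda$, so $\varepsilon\in S_\lambda$ and the orbit is output. By Lemma~\ref{lem:Y}, this covers all isolated points of $W$.

For a regular input all $X_\lambda$ are finite, hence so is $W^\circ$, and $Z=W^\circ$. If $n>d$, then $Y_0=Y$ by (R3), and Lemma~\ref{lem:Y} concludes.
\end{proof}

\section{Cost of the {\sf Critical\_Orbits} algorithm}\label{sec:cost}

We now build {\sf Determinantal\_Points}. In this section $y_1,\dots,y_\ell$ are variables with positive integer weights $w_1\le\dots\le w_\ell$, and $\mu=(\mu_1,\dots,\mu_s)$ are further variables.

\subsection{Limits of solutions of weighted systems}

All our degree estimates come from the following form of B\'ezout's theorem.

\begin{lemma}\label{lem:bez}
Let $h_1,\dots,h_{\ell+s}\in\Kb[y,\mu]$, where $h_k$ has weighted degree at most $\alpha_k$ in $y$ and degree at most $\alpha'_k$ in $\mu$. The number of their isolated common zeros is at most the coefficient of $u^\ell v^s$ in $\prod_k(\alpha_ku+\alpha'_kv)$, divided by $w_1\cdots w_\ell$.
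\end{lemma}

\begin{proof}
Substitute $y_j=\xi_j+z_j^{w_j}$, where $\xi_j$ differs from the $y_j$-coordinate of every isolated zero. Each isolated zero gives $w_1\cdots w_\ell$ isolated zeros in $(z,\mu)$, and $h_k$ now has degree at most $\alpha_k$ in $z$. The bihomogeneous B\'ezout bound~\cite{MS} applies.
\end{proof}

Let $0\le s\le\ell$ and $N=\ell+s$, and let $t$ be a variable of weight $1$. Consider $G=(G_1,\dots,G_N)$ in $\KK[t,y,\mu]$. For $\tau\in\Kb$, let $V_k(\tau)\subset\Kb^N$ be the zero set of $G_1,\dots,G_k$ at $t=\tau$. We make two assumptions.
\begin{itemize}
\item[(H1)] $G_1,\dots,G_s$ lie in $\KK[t,y]$ and have weighted degree at most $\gamma$. For $1\le j\le\ell$, $G_{s+j}$ has degree at most $1$ in $\mu$ and weighted degree at most $\beta_j$ in $(t,y)$, where $w_j\le\beta_j\le\gamma$.
\item[(H2)] For all but finitely many $\tau$, the Jacobian matrix of $G_1,\dots,G_k$ in $(y,\mu)$ has rank $k$ on $V_k(\tau)$ for every $k$, and the projection to $y$ is injective on $V_N(\tau)$.
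\end{itemize}
Our complexity parameter is
\[
B=\frac{\gamma^s\,\eta_{\ell-s}(\beta_1,\dots,\beta_\ell)}{w_1\cdots w_\ell}\ \ge\ 1.
\]
The Kronecker algorithm ignores weights: its cost depends on the ordinary degrees of the sets $V_k(\tau)$. The next lemma shows that all of these degrees benefit from the weights.

\begin{lemma}\label{lem:deg}
For $\tau$ as in {\rm(H2)}, every $V_k(\tau)$ has degree at most $B$.
\end{lemma}

\begin{proof}
The set $V_k(\tau)$ is empty or of pure codimension $k$. Let first $k=s+j$, with $j\ge0$. A generic affine subspace of codimension $\ell-j$ is a graph over the coordinates $(y_1,\dots,y_j,\mu)$. It is thus given by equations
\[
y_i=A_i(y_1,\dots,y_j,\mu)\qquad(j<i\le\ell),
\]
with $A_i$ affine. Since the weights are sorted, the $i$th equation has weighted degree $w_i\le\beta_i$ in $y$, and it has degree at most $1$ in $\mu$. It therefore obeys the same bounds as $G_{s+i}$. By Lemma~\ref{lem:bez}, the subspace meets $V_k(\tau)$ in at most $B$ points.

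For $k<s$, the set $V_k(\tau)$ is a cylinder over a subset of $\Kb^\ell$ of the same degree. Cut this subset by generic affine equations $y_i=A_i(y_1,\dots,y_k)$, for $i>k$. Lemma~\ref{lem:bez} bounds its degree by $\gamma^kw_{k+1}\cdots w_\ell/(w_1\cdots w_\ell)$. The numerator is at most $\gamma^s\beta_{s+1}\cdots\beta_\ell$, so this is at most $B$.
\end{proof}

By (H2), $G$ has finitely many solutions over the field of Puiseux series in $t$, and their $y$-parts $y^{(1)},\dots,y^{(D)}$ are distinct. Here $D=|V_N(\tau)|$ for almost all $\tau$. Let $\Lim(G)\subset\Kb^\ell$ be the set of values at $t=0$ of those $y^{(i)}$ that have no pole there. Equivalently, $\Lim(G)$ is the fiber at $t=0$ of the closed curve in $(t,y)$-space whose branches are the $y^{(i)}$. The multipliers $\mu$ are allowed to have poles.

\begin{proposition}\label{prop:lim}
Suppose that $G$ satisfies {\rm(H1)} and {\rm(H2)} and is given by a program of length $L$. A randomized algorithm computes a parametrization of $\Lim(G)$ in $(\ell\gamma)^{O(1)}LB^2$ operations.
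\end{proposition}

The algorithm solves the system at a random $\tau$, lifts the solutions to the curve, and specializes at $t=0$. The details are in Appendix~\ref{app:lim}.

\subsection{The complexity of the {\sf Determinantal\_Points} procedure}

\begin{proposition}\label{prop:det}
Let $1\le s\le\ell\le d$, and suppose $w_j\le j$ for all $j$. Let $\g=(g_1,\dots,g_s)$ in $\KK[y]$ have weighted degree at most $d$. Let $\HH\in\KK[y]^{(s+1)\times\ell}$ have its $j$th column of weighted degree at most $\delta_j=d-\ell+j-1$. Put
\[
X=\{y\mid\g(y)=0,\ \rank\HH(y)\le s\},\qquad \fc=\frac{d^s\,\eta_{\ell-s}(\delta_1,\dots,\delta_\ell)}{w_1\cdots w_\ell}.
\]
Given a program of length $L$ for $\g$ and $\HH$, a randomized algorithm {\sf Determinantal\_Points} computes a subset of $X$ that has at most $\fc$ points and contains all isolated points of $X$. It uses $d^{O(1)}L\,\fc^2$ operations.
\end{proposition}

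\begin{proof}
Choose $c\in\KK^s$ and $C\in\KK^{(s+1)\times\ell}$ at random. With $\mu_0=1$, set
\[
G_i=g_i-tc_i\quad(1\le i\le s),\qquad G_{s+j}=\sum_{i=0}^s\mu_i\,(H_{i,j}-tC_{i,j})\quad(1\le j\le\ell).
\]
The algorithm returns $\Lim(G)$. Assumption (H1) holds with $\gamma=d$ and $\beta_j=\delta_j+1\ge j$.

\smallskip\noindent\emph{Assumption {\rm(H2)}.} Take $t=1$ and view $(c,C)$ as variables. The equations can be solved for $c$ and the row $C_0$. So $G_1,\dots,G_k$ have independent differentials and define a smooth variety. By generic smoothness of its projection to $(c,C)$-space, the rank condition of (H2) holds for generic $(c,C)$.

Next consider the tuples $(y,\mu',c,C)$ with $\mu'\in\mathbb P^{s-1}$, $\g(y)=c$ and $(0,\mu')(\HH(y)-C)=0$. For fixed $(y,\mu')$ these are $s+\ell$ independent affine conditions on $(c,C)$, while $(y,\mu')$ varies in dimension $\ell+s-1$. Hence there is no such tuple for generic $(c,C)$. The last $s$ rows of $\HH-C$ are then independent on $V(\g-c)$.

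Our choice $(c,C)$ lies in the open set where these properties hold, and so does $\tau(c,C)$ for almost all $\tau$. For such $\tau$, the projection to $y$ maps $V_N(\tau)$ bijectively onto the fiber at $\tau$ of
\[
\mathcal X=\{(t,y)\mid\g(y)=tc,\ \rank(\HH(y)-tC)\le s\}.
\]
In particular (H2) holds, and almost all fibers of $\mathcal X$ are finite.

\smallskip\noindent\emph{Correctness.} It follows that the curve defining $\Lim(G)$ is the union of the components of $\mathcal X$ on which $t$ is not constant. Since $X$ is the fiber of $\mathcal X$ at $0$, we get $\Lim(G)\subset X$. For the isolated points we argue as in~\cite{HSSV}. By the theorems of Eagon--Northcott~\cite{EN} and Krull, every component of $\mathcal X$ has dimension at least $(\ell+1)-(\ell-s)-s=1$. If $\xi$ is isolated in $X$, a component through $(0,\xi)$ cannot lie in $\{t=0\}$. Thus $\xi\in\Lim(G)$. Finally, $|\Lim(G)|\le|V_N(\tau)|\le\fc$ for almost all $\tau$, by Lemma~\ref{lem:bez} applied with the degrees $\delta_j$.

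\smallskip\noindent\emph{Cost.} By Proposition~\ref{prop:lim}, it suffices to show that $B\le d\ell\,\fc$. Let $k=\ell-s\le\ell-1$, and let $\delta'=(d-\ell+1,\dots,d-1)$, a list of $\ell-1$ positive integers. Then $\beta=(\delta',d)$ and $\delta=(d-\ell,\delta')$. Each $(k-1)$-subset of $\delta'$ extends to a $k$-subset whose product is at least as large, so $\eta_{k-1}(\delta')\le k\,\eta_k(\delta')$, with $\eta_{-1}=0$. Therefore
\[
\eta_k(\beta)=\eta_k(\delta')+d\,\eta_{k-1}(\delta')\le(1+dk)\,\eta_k(\delta')\le d\ell\,\eta_k(\delta).\qedhere
\]
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}

Let $L_F$ be the length of the program built in Step 1. By~\eqref{eq:weights} and Lemma~\ref{lem:X}, Proposition~\ref{prop:det} applies in Step 2(a), with $\fc=\fc_\lambda$. This step costs $d^{O(1)}L_F\,\fc_\lambda^2$ and returns at most $\fc_\lambda$ points. Hence $Z$ has at most $\fn$ orbits. We have $d^{-2}\le\fc_\lambda\le(2d)^d$, the first inequality because $1\le B\le d\ell\,\fc_\lambda$. So the same cost bound covers {\sf Decompose} and the generation of $\lambda$. In total, Step 2 costs $d^{O(1)}L_F\,\fq$.

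In Step 3, Proposition~\ref{prop:det} applies with $\ell=d$ and $w_j=j$, so $\fc=d^s\eta_{d-s}(1,\dots,d-1)/d!$. Compare this with the partition $\lambda\in\Lambda$ having $d-2$ parts equal to $1$ and one part $n-d+2$. It has $\fc_\lambda=d^s\eta_{d-s-1}(1,\dots,d-1)/(d-2)!$. The inequality $\eta_k\le\eta_1\eta_{k-1}$ gives $\fc\le\fc_\lambda/2$, so Step 3 fits in the same bound.

The two versions of Lemma~\ref{lem:ps} now give the two cost estimates. The remaining claims follow from Proposition~\ref{prop:correct} and Lemma~\ref{lem:gen}(ii).\qed

\section{The number of orbits}\label{sec:size}

We turn to Theorem~\ref{thm:size}. The inequality $\fm\le\fn$ is part of Theorem~\ref{thm:main}.

\subsection{The closed formula and the upper bounds}

A partition of length $\ell$ can be ordered in $\ell!/(\ell_1!\cdots\ell_r!)$ ways, and $n$ has $\binom{n-1}{\ell-1}$ compositions of length $\ell$. Also, $\eta_{\ell-s}(d-1,\dots,d-\ell)/\ell!$ is the coefficient of $t^s$ in $\binom{t+d-1}{\ell}$. Hence $\fn$ is $d^s$ times the coefficient of $t^s$ in
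\[
\Phi(t)=\sum_{\ell=1}^{\lmax}\binom{n-1}{\ell-1}\binom{t+d-1}{\ell}.
\]
By Vandermonde's identity, the sum taken up to $\ell=n$ equals $\binom{t+d+n-2}{n}$. This proves~\eqref{eq:closed}. Since $\lmax\le d$, the polynomial $\Phi$ has nonnegative coefficients. For every positive integer $t$ we thus have
\[
\fn\le(d/t)^s\,\Phi(t)\le(d/t)^s\binom{n+d+t-2}{n}.
\]
The choice $t=1$ gives the bound of~\cite{FLSSV}. The choices $t=s$ and $t=d$ give ours, since $(d/s)^s\le\binom ds$.

\subsection{The lower bound}

We build an input with rational coefficients, so its orbits may be counted over $\mathbb C$. Take
\[
f_i=p_{d-s+i}-c_i\quad(1\le i\le s),\qquad\phi=\sum_{k=1}^da_kp_k,\qquad a_1\ne0.
\]
If $n>d$, then $\jac(F_0,\dots,F_s)$ is constant of rank $s+1$, so $Y=\emptyset$. By Lemmas~\ref{lem:Y} and~\ref{lem:gen}(i), $W$ is therefore finite for generic $(a,c)$, whatever $n$ and $d$ are.

Let $\mathcal N$ be the set of $\nu\in\mathbb N^{d-1}$ with sum $n$ and $\nu_1,\dots,\nu_s\ge1$. It has $\binom{n+d-s-2}{n-s}$ elements. For $\nu\in\mathcal N$ and $z\in(\mathbb C^*)^{d-1}$, let $x(\nu,z)$ be the point in which each $z_j$ is repeated $\nu_j$ times. Define $b_k$ by $\sum_kka_kT^{k-1}=a_1\sum_k(-1)^kb_kT^k$, and consider the equations
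\begin{equation}\label{eq:low}
\sum_{j=1}^{d-1}\nu_jz_j^{d-s+i}=c_i\quad(1\le i\le s),\qquad
\eta_k\Big(\frac1{z_1},\dots,\frac1{z_{d-1}}\Big)=b_k\quad(1\le k<d-s).
\end{equation}
The first group says that $\f$ vanishes at $x(\nu,z)$. The second says that $\sum_kka_kT^{k-1}$ and $a_1\prod_j(1-T/z_j)$ differ by a combination of $T^{d-s},\dots,T^{d-1}$. Evaluating at the $z_j$ shows that $\nabla\phi$ is a combination of the $\nabla f_i$ at $x(\nu,z)$. So every solution of~\eqref{eq:low} gives a point of $W$.

We look for solutions with $z_1,\dots,z_s$ large. Put $z_j=\zeta_j/\epsilon$ for $j\le s$, and $c_i=\bar c_i/\epsilon^{d-s+i}$. Multiply the $i$th equation of the first group by $\epsilon^{d-s+i}$. The system is then analytic near $\epsilon=0$, where it splits into
\[
\sum_{j=1}^{s}\nu_j\zeta_j^{d-s+i}=\bar c_i\quad(1\le i\le s),\qquad
\eta_k\Big(\frac1{z_{s+1}},\dots,\frac1{z_{d-1}}\Big)=b_k\quad(1\le k<d-s).
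\]
Choose $b$ so that $z_j=j$, for $j>s$, solves the second part. This solution is nonsingular, as its coordinates are distinct.

The $s$ forms in the first part have no common zero besides the origin (for $\nu_j=1$ this is in~\cite{CKW}). Indeed, grouping the equal nonzero $\zeta_j$ of such a zero would give a Vandermonde system with a nonzero solution. The forms thus define a finite map of degree $d!/(d-s)!$. Choose $\bar c\in\mathbb Q^s$ generic. Then, for every $\nu\in\mathcal N$, the first part has $d!/(d-s)!$ nonsingular solutions, each with distinct nonzero coordinates.

By the implicit function theorem, all these solutions persist for small $\epsilon$ and for nearby $(b,\bar c)$. Fix a small real $\epsilon\ne0$. The real parameters $(a,c)$ obtained in this way fill a nonempty open set, which contains a rational point with $W$ finite.

It remains to count orbits. For $j>s$, the number $\nu_j$ is the number of coordinates of $x(\nu,z)$ close to $j$. The large coordinates give the pairs $(\zeta_j,\nu_j)$, for $j\le s$, up to order. So each orbit is obtained at most $s!$ times, and $W$ has at least $\binom ds|\mathcal N|$ orbits.

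\subsection{The case of equality}

Suppose that $1,\dots,n$ divide $d$, so $n\le d$. Take a generic input. It is regular, so $W$ is finite. Let $\hat{\f},\hat\phi$ be its homogeneous parts of degree $d$.

The linear system of symmetric forms of degree $d$ contains $p_k^{d/k}$ for all $k\le n$, so it has no base point. By Bertini's theorem, away from the origin, $\jac(\hat{\f})$ has rank $s$ on $V(\hat{\f})$, and $\jac(\hat{\f},\hat\phi)$ has rank $s+1$ on $V(\hat{\f},\hat\phi)$. Suppose that $x\ne0$ lies in the set $\hat W$ attached to $(\hat{\f},\hat\phi)$. Then $\nabla\hat\phi(x)$ is a combination of the $\nabla\hat f_i(x)$, so $\hat\phi(x)=0$ by Euler's relation. This contradicts the second rank condition. Hence $\hat W\subset\{0\}$.

Fix $\lambda\in\Lambda$ and consider the equations $\g^{[\lambda]}=0$ and $(\mu_0,\dots,\mu_s)\HH^{[\lambda]}=0$. Replace each $e_{i,k}$ by $\eta_k(z_{i,1},\dots,z_{i,\ell_i})$, and homogenize in $z$ to the degrees $d$ and $\delta_j$. We obtain a square system on $\mathbb P^\ell\times\mathbb P^s$. At infinity it becomes the system attached to $(\hat{\f},\hat\phi)$. By Lemma~\ref{lem:X}(iii), a solution there would give a nonzero point of $\hat W$, so there is none. By (R1), no solution has $\mu_0=0$. By (R2), all solutions have distinct $z$-coordinates, so the change from $z$ to $\bm e$ has invertible Jacobian there, and they are nonsingular.

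By B\'ezout's theorem, there are exactly $d^s\eta_{\ell-s}(\delta_1,\dots,\delta_\ell)$ solutions. Each orbit of type $\lambda$ in $W$ accounts for $\ell_1!\cdots\ell_r!$ of them. So $W$ has $\fc_\lambda$ orbits of type $\lambda$, and $\fm=\fn$. This completes the proof of Theorem~\ref{thm:size}.\qed

\subsection{Consequences and comparison with experimental data}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Lemma~\ref{lem:ps} only needs the coefficients of monomials in $x_1,\dots,x_m$. We may thus take $L=O(s\binom{m+d}{d})$. Since $\fn\le\binom{n+2d}{n}\le\binom{n+d}{n}^2$, the cost is polynomial in $\binom{n+d}{d}$.

In case (i), $L=O(d\,4^d)$, $|\Lambda|\le d\,n^{d-2}$ and $\fc_\lambda\le(2d)^d$, which gives the cost. Theorem~\ref{thm:size} gives $\fm\ge(n/2)^{d-2}/(d-2)!$.

In case (ii), we use the variant of Theorem~\ref{thm:main}, with $L=O(n4^n)$ and $\fn\le\binom{3n}{n}\le(27/4)^n$. Note that $(27/4)^2<46$. If $s=o(n)$, the lower bound and the first upper bound in Theorem~\ref{thm:size} are both $4^{n+o(n)}$.
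\end{proof}

We have not implemented the algorithm. Table~\ref{tab} compares our bounds with the output sizes observed in~\cite{FLSSV}, on random inputs with $d=n$ over a finite field.

\begin{table}[h]
\centering
\begin{tabular}{|c|c||r|r|r|r|}
\hline
$n$&$s$&lower bound&observed in~\cite{FLSSV}&$\lfloor\fn\rfloor$&$d^s\binom{n+d-1}{n}$\\
\hline
4&2&36&79&79&560\\
5&2&200&425&431&3150\\
5&3&100&357&369&15750\\
6&2&1050&2222&2226&16632\\
6&3&700&2439&2452&99792\\
6&5&30&470&486&3592512\\
\hline
\end{tabular}
\caption{Numbers of orbits for $d=n$}\label{tab}
\end{table}

\section{Deciding the existence of real solutions}\label{sec:real}

We now prove Theorem~\ref{thm:real}. As in~\cite{LRSSV}, we treat one partition at a time. A penalty function takes the place of the smoothness assumption.

For each partition $\lambda$ of $n$ of length $\ell\le m$, define $g_1,\dots,g_s$ as in Section~\ref{ssec:eqs}. Rename the variables $\bm e$ as $y_1,\dots,y_\ell$, by increasing weight. Put $\psi=\sum_ig_i^2$, choose $a\in\KK^\ell$ at random, and let
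\[
G_j=\frac{\partial\psi}{\partial y_j}+t\,(y_j-a_j)\qquad(1\le j\le\ell).
\]
This system has no multipliers and satisfies (H1) with $\gamma=\beta_j=2d$. For $t\ne0$ the equations can be solved for $a$. Generic smoothness of the maps $(t,y)\mapsto(t,a_1,\dots,a_k)$ then gives (H2) for generic $a$. The algorithm computes $\Lim(G)$ for each $\lambda$. It answers yes if one of these sets has a real point where $\psi$ vanishes and all roots of $P$ are real.

\paragraph{Correctness.} Such a point encodes a real zero of $\f$. Conversely, suppose that $\f$ has real zeros. Let $\lambda$ be the type of one with the least number $\ell$ of distinct coordinates. The half-degree principle~\cite{Timofte}, \cite[Corollary~1.3]{Riener} states that if a symmetric polynomial of degree at most $2d$, with $d\ge2$, has a real zero, then it has one with at most $d$ distinct coordinates. Applied to $\sum_if_i^2$, it gives $\ell\le m$.

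Let $S\subset\mathbb R^\ell$ be the closed nonempty set where $\psi=0$ and all roots of $P$ are real. By minimality of $\ell$, these roots are simple at every point of $S$. Hence $S$ is open in the real zero set of $\psi$. Let $R$ be the distance from $a$ to $S$, and $S_0$ the compact set of points of $S$ at that distance. Choose a compact neighborhood $\Omega$ of $S_0$ in which all zeros of $\psi$ belong to $S$.

For $\tau>0$, let $y_\tau$ minimize $\psi(y)+\frac\tau2\|y-a\|^2$ on $\Omega$. Comparison with a point of $S_0$ gives
\[
\psi(y_\tau)\le\tau R^2/2,\qquad\|y_\tau-a\|\le R.
\]
So every accumulation point of $y_\tau$, as $\tau\to0$, lies in $S_0$. For small $\tau$, the point $y_\tau$ is therefore interior to $\Omega$, and $G(\tau,y_\tau)=0$. The accumulation points then belong to $\Lim(G)$, and the algorithm answers yes.

\paragraph{Cost.} Here $B=(2d)^\ell/(\ell_1!\cdots\ell_r!)$. Since $\ell\le d$, the sum of these numbers over all $\lambda$ is
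\[
\sum_{\ell=1}^m\binom{n-1}{\ell-1}\frac{(2d)^\ell}{\ell!}\le\sum_{\ell=1}^n\binom{n-1}{\ell-1}\binom{3d}{\ell}=\binom{n+3d-1}{n}\le\binom{n+d}{d}^3.
\]
By Lemma~\ref{lem:ps} and Proposition~\ref{prop:lim}, all sets $\Lim(G)$ are computed in $s\binom{n+d}{d}^{O(1)}$ operations. All roots of $P$ are real if and only if its Hermite matrix is positive semidefinite. This can be read from the signs of the coefficients of the characteristic polynomial of that matrix. The final test is thus a sign determination for $\ell+1$ univariate polynomials at the real roots of $q$, which takes polynomial time~\cite[Chapter~10]{BPR}.\qed

\section{Conclusion and topics for future research}

For finite $W$, the order of the worst-case output size is now known when $d$ is fixed, and it is matched by our algorithm. When $d=n$ and $s=o(n)$, the cost is essentially its square.

Three questions remain. The bounds of Theorem~\ref{thm:size} are far apart when $s$, $n$ and $d$ are close to each other, and we do not know $\fm$ in that range. When $W$ is infinite, $Z$ may contain points that are not isolated; we do not know how to remove them, or how to test whether $W$ is finite, within the cost of Theorem~\ref{thm:main}. Finally, the shifts $0,1,\dots,n-1$ in~\eqref{eq:closed} are the exponents of $\Sc_n$ acting on $\KK^n$, which suggests looking for a similar result for other reflection groups.

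\appendix

\section{Proof of Proposition~\ref{prop:lim}}\label{app:lim}

We use two results of Giusti, Lecerf and Salvy~\cite[Theorem~1 and Section~4]{GLS}. They concern $N$ equations in $N$ unknowns, of degree at most $\gamma+1$, given by a program of length $L$.
\begin{itemize}
\item[(K1)] Suppose that, for each $k$, the zero set of the first $k$ equations has degree at most $B$, and that their Jacobian matrix has rank $k$ on it. Then a randomized algorithm computes a parametrization of the solutions in $N^{O(1)}L\,\softO(\gamma^2B^2)$ operations.
\item[(K2)] Suppose that the equations depend on $t$. A parametrization of $D$ nonsingular solutions at $t=\tau$ can be lifted modulo $(t-\tau)^\sigma$, with the same linear form, in $N^{O(1)}L\,\softO(D\sigma)$ operations.
\end{itemize}
The rest follows the pattern of~\cite{RRS,SaSc,Schost}, with degree bounds adapted to the weights. Since $B\le(2\gamma)^\ell$, logarithmic factors are absorbed in $(\ell\gamma)^{O(1)}$.

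\paragraph{The degree in $t$.} For new variables $\Theta=(\Theta_1,\dots,\Theta_\ell)$, let
\[
\chi=\prod_{i=1}^D\big(U-\Theta\cdot y^{(i)}\big)\ \in\ \KK(t)[U,\Theta].
\]
Let $M=a(t)\chi$, where $a$ is the least common denominator of the coefficients of $\chi$. No specialization of $t$ makes $M$ vanish identically, and $M$ is squarefree because the $y^{(i)}$ are distinct.

For generic $(u,\theta)$, the polynomial $M(t,u,\theta)$ therefore has $\deg_tM$ distinct roots, and they avoid any given finite set. Each root gives a solution $(t,y,\mu)$ of $G=0$, $\theta\cdot y=u$. Outside finitely many values of $t$, the zero set of $G$ is a curve, and the generic hyperplane $\theta\cdot y=u$ contains none of its components. So these solutions are isolated. Lemma~\ref{lem:bez}, applied to the $\ell+1$ weighted variables $(t,y)$, gives
\[
\deg_tM\le E:=\lfloor w_\ell B\rfloor\le\gamma B.
\]

\paragraph{Computing the curve.} Choose $\tau\in\KK$ and $\theta\in\KK^\ell$ at random. By (H2) and Lemma~\ref{lem:deg}, (K1) gives a parametrization of the $D\le B$ points of $V_N(\tau)$. If $D=0$, we are done. Otherwise, by (H2), the form $\theta\cdot y$ separates these points, and we switch to this form in $N^{O(1)}\softO(D^2)$ operations~\cite{PoSc}.

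Apply (K2) with $\sigma=2E+1$. This gives the expansions at $t=\tau$ of $\chi_0=\chi(t,U,\theta)$ and of the polynomials $v_j$ that parametrize the $y_j$. We deduce those of
\[
\chi_j=-\frac{\partial\chi}{\partial\Theta_j}(t,U,\theta)=v_j\,\frac{\partial\chi_0}{\partial U}\bmod\chi_0\qquad(1\le j\le\ell).
\]
Since $a$ is a coefficient of $M$, all coefficients of $\chi_0,\dots,\chi_\ell$ are fractions whose numerator and denominator have degree at most $E$. Pad\'e approximation recovers them in $\softO(\ell DE)$ operations.

\paragraph{Passing to the limit.} If $y^{(i)}$ has a pole at $0$, multiply $U-\Theta\cdot y^{(i)}$ by the power of $t$ that makes its valuation zero. Its value at $t=0$ is then a nonzero linear form in $\Theta$ alone. The product of all factors, so normalized, differs from $M$ by a Puiseux series of valuation zero. Hence
\[
M(0,U,\Theta)=\kappa(\Theta)\prod_{\xi\in\Lim(G)}(U-\Theta\cdot\xi)^{m_\xi},
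\]
with $\kappa\ne0$ and $m_\xi\ge1$. Our random $\theta$ separates $\Lim(G)$ and has $\kappa(\theta)\ne0$. The valuation $\nu$ of $a$ is then the largest pole order at $0$ of a coefficient of $\chi_0$, so we can compute it.

Let $A_j$ be the value of $t^\nu\chi_j$ at $t=0$, for $0\le j\le\ell$. Logarithmic differentiation of the last identity gives constants $\kappa_j$ such that
\[
\frac{A_0'}{A_0}=\sum_\xi\frac{m_\xi}{U-\theta\cdot\xi},\qquad
\frac{A_j}{A_0}=\kappa_j+\sum_\xi\frac{m_\xi\,\xi_j}{U-\theta\cdot\xi}\quad(1\le j\le\ell).
\]
Put $\Delta=\gcd(A_0,A_0')$. Comparing residues, we see that $q=A_0/\Delta$ and the polynomials $(A_j/\Delta)(A_0'/\Delta)^{-1}\bmod q$ parametrize $\Lim(G)$. This step costs $\softO(\ell D)$, so the total is $(\ell\gamma)^{O(1)}LB^2$.\qed

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

(i) Condition (R1) holds when $c$ is a regular value of $\f$, which is the case for generic $c$.

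For (R2), fix $\lambda\in\Lambda$, of length $\ell\le m$. For $k\le\ell$, the term $a_kp_k$ adds $ka_kT^{k-1}$ to the remainder of $Q_0$ modulo $P$. The system in (R2) can thus be solved for $c$ and $a_1,\dots,a_\ell$. As a variety in $(\bm e,\mu,a,c)$, its solution set is an affine space with coordinates $(\bm e,\mu,a_{\ell+1},\dots,a_d)$. Its dimension is $d+s$, that of the space of parameters $(a,c)$. By generic smoothness, all solutions are nonsingular for generic $(a,c)$. The locus where $P$ has a multiple root has smaller dimension, so it misses the generic fiber.

For (R3), let $n>d$. By (R1) and the surjectivity of $\p$, the gradients of $F_1,\dots,F_s$ are independent on $Y$. So $Y$ is the projection of the solutions $(y,\mu)$ of
\[
F_i=c_i\quad(1\le i\le s),\qquad\nabla F_0+a+\sum_{i=1}^s\mu_i\nabla F_i=0.
\]
These form the fiber over $(a,c)$ of a polynomial map $\Kb^{d+s}\to\Kb^{d+s}$, which is finite for generic $(a,c)$.

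\smallskip
(ii) The regular inputs form a constructible set. It is dense by (i), so it contains a nonempty open set. Now let $n>d$, and consider
\[
F_i=y_{d-s+i}\quad(1\le i\le s),\qquad F_0=\sum_{k=1}^{d-s}y_k\,y_{d-s+1-k}.
\]
These polynomials have weighted degree at most $d$, as $s\ge1$. The quadratic form $F_0$ is nondegenerate in $y_1,\dots,y_{d-s}$. So $(y,\mu)=(0,0)$ is a nonsingular solution of the system above with $(a,c)=(0,0)$. As the input varies, the projection from the solution variety to the space of inputs is \'etale at this point, and hence dominant. Thus $Y\ne\emptyset$ for generic input, and $W\supset\p^{-1}(Y)$ is infinite.\qed

\end{document}
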